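# The Dependency Is Linear: Sharp Tradeoffs Between Loops and In-context Examples in Looped Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Looped Transformers can learn in context by running several steps of gradient descent. The first guarantee on their population loss needed $n=\exp(\Omega(T))$ examples for $T$ loops. Chen, Li, Liang, Shi and Song later showed that a model that updates only its query token converges exponentially on each well-conditioned prompt, and concluded that $n=O(d)$ examples suffice in dimension $d$. We determine how far this model can be improved on Gaussian prompts. For all $n>d$ and all $T$, its smallest population risk, over all weights, widths and numbers of heads, is

$$\Phi_T=\Big(\sum_{k=0}^{T}\prod_{j=0}^{k-1}\frac{n+2j}{d+1+2j}\Big)^{-1}$$

up to a factor $\sqrt{\min\{d,2T+1\}}$. When $n=d+1$, it is exactly $1/(T+1)$. The original single-head weights attain $\Phi_T$ up to a factor polynomial in $T$, with explicit step sizes that do not depend on the prompt. Consequently, for $q\le 1/2$, risk $q^T$ needs $n=\Theta((d+T)/q)$ examples. The dependency on the number of loops is therefore linear, and it cannot be removed.

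## 1 INTRODUCTION

In-context learning is the ability of a trained Transformer to solve a new task from examples in its prompt. One explanation is that a linear attention layer can take a gradient step on those examples [vONR+23, ACDS23]. A looped Transformer applies the same layer $T$ times, so it can take $T$ steps.

Gatmiry et al. [GSR+24a] bounded the population loss of such a model on Gaussian linear regression, provided that the number of examples $n$ is exponential in $T$. Chen, Li, Liang, Shi and Song [CLL+25] bypassed this requirement. Their mask leaves the examples unchanged, and each of their loops has its own scalar step size. They prove that the error decays as $\exp(-T/(2\kappa))$, where $\kappa$ is the condition number of the prompt. Since $O(d)$ Gaussian examples typically have constant $\kappa$, the dependency of $n$ on $T$ seems to disappear.

These results measure different things. The first averages over prompts with the weights fixed, as training does. The second holds prompt by prompt, with a step size computed from the prompt. Neither gives a lower bound. This leaves the following question:

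> *What is the smallest population loss that $T$ loops can reach with $n$ examples, and how fast must $n$ grow for that loss to decay exponentially in $T$?*

We answer it for the architecture of [CLL+25], for all $n>d$ and all $T$. Throughout, let

$$\pi_k:=\prod_{j=0}^{k-1}\frac{d+1+2j}{n+2j},\qquad \Phi_T:=\Big(\sum_{k=0}^T\pi_k^{-1}\Big)^{-1}.$$

The sequence $\pi_k$ is nonincreasing, so $\pi_T/(T+1)\le\Phi_T\le\pi_T$.

**Theorem 1.1** (Main result, informal version of Theorem 4.7). *On Gaussian prompts, the smallest mean squared error of a $T$-loop linear Transformer with the mask of [CLL+25] lies between $\Phi_T/\sqrt{\min\{d,2T+1\}}$ and $\Phi_T$. The attention weights of [CLL+25], with suitable fixed step sizes, have mean squared error $O(T^6\Phi_T)$.*

Roughly speaking, the $k$-th loop multiplies the optimal loss by $(d+2k)/(n+2k)$. Early loops gain a factor $d/n$ each, and loops beyond the $n$-th gain little. The main tool is an identity for rotation-equivariant Hermite polynomials (Lemma 4.3), which measures the progress that one more degree allows.

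### 1.1 Our Contributions

- We determine the optimal risk up to a factor $\sqrt{\min\{d,2T+1\}}$. The formula is exact when $n=d+1$ or $d=1$, and asymptotically exact when $T=o(\sqrt d)$ (Theorem 4.7).
- We show that $\Theta((d+T)/q)$ examples are necessary and sufficient for risk $q^T$. For fixed $n$ and $d$, the optimal risk has order $T^{-(n-d+1)/2}$ (Corollary 4.8).
- We give step sizes with which the weights of [CLL+25] are optimal up to a factor polynomial in $T$ (Theorem 5.6).
- We show that $n=\Omega(T)$ is still necessary for the generation error of [CLL+25], and for their prompt-dependent step size. With an arbitrary mask, doubly exponential convergence needs exponentially many examples (Section 6).

### 1.2 Roadmap

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 computes the optimal risk and states the main theorem. Section 5 constructs the step sizes. Section 6 extends the lower bound, and Section 7 concludes.

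## 2 RELATED WORK

### 2.1 In-context Learning and Looped Transformers

For one linear attention layer, the optimum is a gradient step [ACDS23, MHM24, ZFB24], whose risk is $\Phi_1=(d+1)/(n+d+1)$. For deeper models, [GSR+24b] prove depth lower bounds of $\Omega(\sqrt\kappa)$ for restricted attention and $\Omega(\log\kappa)$ in general. These concern constant error on worst-case prompts. Like ours, they view the output as a polynomial of bounded degree.

Bordelon, Letey and Pehlevan [BLP26] compute losses at fixed depth as $n,d\to\infty$. Chen et al. [CCXD26] show at finite $n$ and $d$ that reusing earlier updates strictly lowers the loss. Transformers that rewrite their examples can run Newton's iteration [FCJS24].

### 2.2 Average-case Optimization

Pedregosa and Scieur [PS20] and Lacotte and Pilanci [LP20] use orthogonal polynomials to find optimal first-order methods under the limiting Marchenko–Pastur law, where the rate is $(d/n)^T$. The value $1/(T+1)$ found in [PS20] for an exponential spectrum is the case $d=1$, $n=2$ of our theorem.

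A sum of products resembling $\Phi_T^{-1}$ appears in the exact law of the MINRES residual for Wishart matrices [PT23]. That method divides by quantities computed from the data, so it is not a polynomial estimator.

### 2.3 Low-degree Estimation

Our optimal risk equals the low-degree minimum mean squared error [SW22] of noiseless linear regression. Symmetrization [MW22] and dual certificates [SW25] are established tools for such problems, and we use both. Recent work compares polynomials of sublinear degree with approximate message passing [FJSW26]. We know of no earlier matching bounds for regression that hold uniformly in the sample size, the dimension and the degree.

## 3 PRELIMINARY

### 3.1 Notations

We fix integers $n>d\ge1$ and $T\ge1$, and put $m:=n-d$. We write $e_i$ for a standard basis vector and $\|\cdot\|_2$ for the Euclidean norm. For random vectors, $\langle u,u'\rangle:=\mathbb E[u^\top u']$ and $\|u\|^2:=\langle u,u\rangle$. For real $a>0$, we set $\binom{T+a}{T}:=\prod_{j=1}^T(1+a/j)$. Logarithms are natural.

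### 3.2 In-context Learning

**Definition 3.1** (Prompt and risk). Let $X\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1)$ entries. Let $\theta^*$ be independent of $X$ and uniform on the unit sphere of $\mathbb R^d$. Put $y:=X\theta^*$ and $A:=X^\top X$. The *risk* of an estimator $\widehat\theta(X,y)$ is $\mathbb E\|\widehat\theta-\theta^*\|_2^2$.

The risk is the mean squared prediction error on a fresh Gaussian input. In [CLL+25], the model receives a scalar $\alpha\neq0$ and outputs $\alpha\widehat\theta$, with *generation error* $|\alpha|\,|\widehat\theta^\top\theta^*-1|$. Their proof bounds this error through $\|\widehat\theta-\theta^*\|_2$, which is also what their experiments measure. We treat the generation error itself in Proposition 6.1.

### 3.3 Linear Looped Transformer

We use the model of [CLL+25], and also allow extra coordinates and heads.

**Definition 3.2** (Looped Transformer). Choose a width $W\ge d+1$, matrices $Q_l,P_l\in\mathbb R^{W\times W}$ for $l=1,\dots,H$, and step sizes $\eta^{(t)}>0$. None of these depend on the prompt. Let

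$$Z^{(0)}:=\begin{bmatrix}X&y&0\\0&\alpha&0\end{bmatrix}\in\mathbb R^{(n+1)\times W},\qquad M:=\begin{bmatrix}\mathbf 0_{n\times n}&\mathbf 0_{n\times1}\\ \mathbf 1_{1\times n}&0\end{bmatrix}.$$

With $\circ$ denoting the entrywise product, define

$$Z^{(t+1)}:=Z^{(t)}-\eta^{(t)}\sum_{l=1}^H\big(M\circ(Z^{(t)}Q_lZ^{(t)\top})\big)Z^{(t)}P_l.$$

The estimator is $\widehat\theta:=-\alpha^{-1}(Z^{(T)}_{n+1,1:d})^\top$. We write $R_T^*$ for the infimum of its risk over all such models.

**Definition 3.3** (Basic model). The *basic model* has $W=d+1$, $H=1$, $Q_1=I_{d+1}$ and $P_1=\mathrm{diag}(I_d,0)$.

The basic model runs gradient descent from zero [CLL+25, Theorem 4.2]. Thus $\theta^*-\widehat\theta=p(A)\theta^*$, where $p(x):=\prod_{t<T}(1-\eta^{(t)}x)$. If $\lambda$ is a uniformly chosen eigenvalue of $A$, the risk is

$$\tfrac1d\,\mathbb E\operatorname{tr}p(A)^2=\mathbb E\,p(\lambda)^2. \tag{1}$$

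### 3.4 Gaussian Tools

Let $\mathcal W_j$ be the span of the Hermite polynomials of total degree $j$ in the entries of $X$. Let $\partial_{ai}:=\partial/\partial X_{ai}$. Its adjoint is $\partial_{ai}^*:=X_{ai}-\partial_{ai}$.

**Fact 3.4** (Hermite calculus, see [Jan97]). *The spaces $\mathcal W_j$ are mutually orthogonal, and they are preserved by $X\mapsto OX$ for $O\in\mathrm O(n)$. The operators $\partial_{ai}$ and $\partial^*_{ai}$ map $\mathcal W_j$ to $\mathcal W_{j-1}$ and $\mathcal W_{j+1}$, respectively. Moreover,*

$$\partial_{bi}\partial^*_{ai}=\partial^*_{ai}\partial_{bi}+\delta_{ab},\qquad \sum_{a,i}\|\partial_{ai}\varphi\|^2=j\|\varphi\|^2\quad(\varphi\in\mathcal W_j).$$

*If $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, and $\varphi$ is a combination of Hermite polynomials of degree $j$, then $\mathbb E[\varphi(\xi')\mid\xi]=\rho^j\varphi(\xi)$ (Mehler's formula).*

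**Fact 3.5** (First fundamental theorem for $\mathrm O(n)$ [Wey39]). *Suppose that a polynomial map $h:\mathbb R^{n\times d}\to\mathbb R^n$ satisfies $h(OX)=Oh(X)$ for all $O\in\mathrm O(n)$. Then $h=Xf(A)$, where $f$ is an $\mathbb R^d$-valued polynomial in the entries of $A$ and $2\deg f+1\le\deg h$.*

We call such maps *equivariant*.

**Fact 3.6** (See [Mui82]). *The eigenvalues of $A$ have joint density proportional to $\prod_i\lambda_i^{(m-1)/2}e^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|$. The left and right singular frames of $X$ can be taken uniform, independent of each other, and independent of the eigenvalues.*

## 4 RISK COMPUTATION IN LOOPED TRANSFORMER

We first describe what the model can output. We then reduce its risk to an approximation problem, which we analyze one degree at a time. Let $G:=[X\ y]^\top[X\ y]$, padded with zeros to size $W\times W$.

**Lemma 4.1** (Model output). *The estimators of Definition 3.2 are exactly the $\mathbb R^d$-valued polynomials in the entries of $G$ with degree at most $T$ and no constant term.*

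*Proof.* The first $n$ rows of $Z^{(t)}$ never change. The last row $z^\top$ is updated by

$$z^\top\leftarrow z^\top-\eta^{(t)}\sum_l z^\top Q_lGP_l.$$

So every estimator has the stated form.

Conversely, take $\eta^{(t)}=1$. The head $Q=e_be_i^\top$, $P=-c\,e_je_{b'}^\top$ adds $c\,G_{ij}z_b$ to $z_{b'}$. Assign coordinate $d+1$ to the monomial $1$, and a new coordinate to each monomial $\mu$ of degree $k\in\{1,\dots,T\}$. Fix a factorization $\mu=G_{ij}\mu'$, and use one head to add $G_{ij}z_{\mu'}$ to $z_\mu$. By induction, $z_\mu=\alpha\binom tk\mu(G)$ after $t$ loops. A rescaled copy of this head that writes to an output coordinate adds any desired multiple of $\mu(G)$ to that coordinate of $\widehat\theta$. ∎

Let $\mathcal H_T$ be the space of maps $Xf(A)$ with $\deg f\le T-1$.

**Lemma 4.2** (Reduction). *We have $R_T^*=\min_{h\in\mathcal H_T}\|e_1-X^\top h\|^2$. Every estimator that is a polynomial of degree at most $2T+1$ in $(X,y)$ has risk at least $R_T^*$.*

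*Proof.* Let $\widehat\theta$ be such a polynomial, and put $N(X):=d\,\mathbb E_{\theta^*}[\widehat\theta\,\theta^{*\top}]$. The functions $\sqrt d\,\theta^*_j$ are orthonormal, so Bessel's inequality gives

$$\mathbb E_{\theta^*}\|\widehat\theta-\theta^*\|_2^2\ge\tfrac1d\|I_d-N(X)\|_F^2. \tag{2}$$

Spherical moments of a given order are proportional to Gaussian moments. By Wick's formula, $\mathbb E_{\theta^*}[y_{a_1}\cdots y_{a_j}\theta^{*\top}]$ vanishes for even $j$. For odd $j$, it is a combination of the rows $a_1,\dots,a_j$ of $X$, with coefficients of degree $j-1$ in $X$. Therefore $N(X)=F(X)X$ for a polynomial matrix $F$ of degree at most $2T$.

Let $h_i^\top$ be the rows of $F$. The risk is at least $\frac1d\sum_i\|e_i-X^\top h_i\|^2$. Permuting the columns of $X$ reduces each term to the case $i=1$. Replacing $h(X)$ by $O^\top h(OX)$ preserves $\|e_1-X^\top h\|$. By convexity, averaging over $O\in\mathrm O(n)$ cannot increase this norm. The average is equivariant, so it lies in $\mathcal H_T$ by Fact 3.5. Hence the risk is at least the stated minimum. By Lemma 4.1, this applies to every model.

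For the reverse inequality, let $Xf_i(A)\in\mathcal H_T$ be optimal for $e_i$, and put $\widehat\theta_i:=f_i(A)^\top X^\top y$. The risk is $\frac1d\sum_i\|e_i-Af_i(A)\|^2$, which equals the minimum. Lemma 4.1 provides a model with this output. ∎

Define

$$\mathcal U_k:=\{u\in\mathcal W_{2k}^{\,d}:u(OX)=u(X)\text{ for all }O\in\mathrm O(n)\},\qquad \mathcal V_k:=\{h\in\mathcal W_{2k+1}^{\,n}:h\text{ is equivariant}\}.$$

Hermite projections commute with rotations, so $\mathcal H_T=\mathcal V_0\oplus\dots\oplus\mathcal V_{T-1}$. For $h\in\mathcal V_k$, we split

$$X^\top h=Bh+Ch,\qquad (Bh)_i:=\sum_a\partial_{ai}h_a,\qquad (Ch)_i:=\sum_a\partial^*_{ai}h_a.$$

These are the two Hermite components of a rotation-invariant function. Thus $Bh\in\mathcal U_k$ and $Ch\in\mathcal U_{k+1}$. We will use $Bh$ to cancel the current error, at the price of a new error $Ch$. The next lemma compares the two.

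**Lemma 4.3** (Single loop identity). *The map $B:\mathcal V_k\to\mathcal U_k$ is onto. Every $h\in\mathcal V_k$ satisfies*

$$\|Bh\|^2=\|Ch\|^2+(n-d-1)\|h\|^2, \tag{3}$$

$$(d-2k-1)\|h\|^2\le\|Ch\|^2\le(d+2k+1)\|h\|^2. \tag{4}$$

*In particular, $\|Ch\|^2\le\frac{d+1+2k}{n+2k}\|Bh\|^2$.*

*Proof.* The adjoint of $B$ sends $u\in\mathcal U_k$ to the $\mathcal W_{2k+1}$ component of $Xu$. If $u\ne0$, then $Xu$ has degree exactly $2k+1$, because a generic $X$ has full column rank. So the adjoint is injective, and $B$ is onto.

Let $E_{ab}:=\sum_i\partial^*_{ai}\partial_{bi}$. Taking adjoints and using the commutation rule of Fact 3.4 gives

$$\|Bh\|^2=\sum_{a,b}\langle E_{ba}h_a,h_b\rangle,\qquad \|Ch\|^2=d\|h\|^2+\sum_{a,b}\langle E_{ab}h_a,h_b\rangle. \tag{5}$$

Next,

$$\Big|\sum_{a,b}\langle E_{ab}h_a,h_b\rangle\Big|=\Big|\sum_{a,b,i}\langle\partial_{bi}h_a,\partial_{ai}h_b\rangle\Big|\le\sum_{a,b,i}\|\partial_{bi}h_a\|^2=(2k+1)\|h\|^2,$$

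where the first step takes adjoints, the second is the Cauchy–Schwarz inequality, and the third is Fact 3.4. This proves (4).

For $a\ne b$, the operator

$$E_{ba}-E_{ab}=\sum_i(X_{bi}\partial_{ai}-X_{ai}\partial_{bi})$$

generates a rotation of rows $a$ and $b$. It annihilates every entry of $A$ and sends $X_{aj}$ to $X_{bj}$. Since $h_a=\sum_jX_{aj}f_j(A)$, we get $(E_{ba}-E_{ab})h_a=h_b$. The two sums in (5) therefore differ by $\sum_{a\ne b}\|h_b\|^2=(n-1)\|h\|^2$. This proves (3).

For the last claim, substitute $\|h\|^2\ge\|Ch\|^2/(d+2k+1)$ into (3), and use $n-d-1\ge0$. ∎

**Lemma 4.4** (Multiple loops). *We have $(1-2T^2/d)\Phi_T\le R_T^*\le\Phi_T$. If $n=d+1$, then $R_T^*=1/(T+1)$.*

*Proof.* **Upper bound.** Start with $u_0:=e_1\in\mathcal U_0$. Given $u_k\in\mathcal U_k$, choose $h_k\in\mathcal V_k$ with $Bh_k=u_k$, and set $u_{k+1}:=-Ch_k$. Lemma 4.3 gives $\|u_k\|^2\le\pi_k$. Since $X^\top h_k=u_k-u_{k+1}$, we have

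$$u_k=e_1-X^\top(h_0+\dots+h_{k-1}).$$

So every convex combination of $u_0,\dots,u_T$ has the form $e_1-X^\top h$ with $h\in\mathcal H_T$. The $u_k$ are orthogonal, and the weights $\Phi_T/\pi_k$ sum to one. Hence

$$R_T^*\le\sum_{k=0}^T(\Phi_T/\pi_k)^2\,\pi_k=\Phi_T.$$

**Lower bounds.** Suppose that $\|Ch\|^2\ge\gamma_k\|Bh\|^2$ on $\mathcal V_k$ for each $k<T$, with $\gamma_k>0$. Put $\Gamma_k:=\prod_{j<k}\gamma_j$. Take $h=\sum_{k<T}h_k$ with $h_k\in\mathcal V_k$, and set $h_T:=0$ and $b_k:=\|Bh_k\|$.

The Hermite components of $e_1-X^\top h$ are $r_0=e_1-Bh_0$ and $r_k=-Ch_{k-1}-Bh_k$ for $1\le k\le T$. The triangle inequality gives

$$\|r_0\|\ge1-b_0,\qquad \frac{\|r_k\|}{\sqrt{\Gamma_k}}\ge\frac{b_{k-1}}{\sqrt{\Gamma_{k-1}}}-\frac{b_k}{\sqrt{\Gamma_k}}.$$

These inequalities sum to $\sum_k\|r_k\|/\sqrt{\Gamma_k}\ge1$. By Cauchy–Schwarz, $R_T^*\ge(\sum_{k=0}^T\Gamma_k^{-1})^{-1}$.

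If $n=d+1$, then (3) allows $\gamma_k=1$, so $R_T^*\ge1/(T+1)=\Phi_T$.

For general $n$, we may assume $2T^2<d$. By (3) and (4), we can take $\gamma_k=(d-2k-1)/(n+2k)$. Then, for $k\le T$,

$$\frac{\Gamma_k}{\pi_k}\ge\prod_{j<k}\Big(1-\frac{2(2j+1)}d\Big)\ge1-\frac{2T^2}d.\qquad∎$$

For many loops we need a different lower bound. If $Xv=0$, the prompt says nothing about the direction $v$. This event has probability zero, but a polynomial's values on it are controlled by the polynomial's Gaussian norm.

Let $\ell_0,\ell_1,\dots$ be the orthonormal polynomials of the $\chi^2_n$ law. They are rescaled Laguerre polynomials, and $\ell_k(0)^2=\prod_{j<k}\frac{n+2j}{2j+2}$ [Sze75, Section 5.1]. These numbers are the Taylor coefficients of $(1-z)^{-n/2}$, so

$$\sum_{k=0}^T\ell_k(0)^2=\binom{T+n/2}{T}\le z^{-T}(1-z)^{-n/2}\qquad(0<z<1). \tag{6}$$

For a unit vector $v\in\mathbb R^d$, define $K_v(X):=\sum_{k=0}^T\ell_k(0)\,\ell_k(\|Xv\|_2^2)$.

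**Lemma 4.5** (Erasing one direction). *For unit vectors $v,v'$ and every polynomial $\varphi(X)$ of degree at most $2T+1$,*

$$\mathbb E[K_v(X)\varphi(X)]=\mathbb E\,\varphi\big(X(I_d-vv^\top)\big),\qquad \mathbb E[K_vK_{v'}]=\sum_{k=0}^T\ell_k(0)^2(v^\top v')^{2k}.$$

*Proof.* The length of $Xv$, its direction, and the matrix $X(I_d-vv^\top)$ are independent. Averaging $\varphi$ over the last two leaves a polynomial of degree at most $T$ in $\|Xv\|_2^2$. Its inner product with $K_v$ is its value at zero. This is the first identity.

The same averaging shows that $\ell_k(\|\xi\|_2^2)$, for $\xi\sim\mathcal N(0,I_n)$, is orthogonal to all polynomials in $\xi$ of degree less than $2k$. It is therefore a combination of Hermite polynomials of degree $2k$. Mehler's formula for the pair $Xv,Xv'$ gives the second identity. ∎

**Lemma 4.6** (Lower bound for all $T$). *We have $R_T^*\ge1/\Lambda_T$, where*

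$$\Lambda_T:=\sum_{k=0}^T\prod_{j<k}\frac{(n+2j)(2j+3)}{(2j+2)(d+2j+2)}\le\frac{\sqrt{\min\{d,2T+1\}}}{\Phi_T}.$$

*Proof.* Let $v,v'$ be independent uniform unit vectors, and define $U(X):=d\,\mathbb E_v[v_1K_v(X)\,v]$. Take $h\in\mathcal H_T$ and put $r:=e_1-X^\top h$. The polynomial $v^\top r=v_1-(Xv)^\top h$ equals $v_1$ whenever $Xv=0$. Lemma 4.5 therefore gives $\langle U,r\rangle=d\,\mathbb E v_1^2=1$. Also,

$$\|U\|^2=d^2\sum_{k=0}^T\ell_k(0)^2\,\mathbb E[v_1v_1'(v^\top v')^{2k+1}]=d\sum_{k=0}^T\ell_k(0)^2\,\mathbb E(v^\top v')^{2k+2}=\Lambda_T,$$

where the first step is Lemma 4.5, the second uses the symmetry of the coordinates, and the third uses $\mathbb E(v^\top v')^{2k+2}=\prod_{j=0}^k\frac{2j+1}{d+2j}$. Cauchy–Schwarz now gives $\|r\|^2\ge1/\Lambda_T$.

It remains to compare the $k$-th term of $\Lambda_T$ with $\pi_k^{-1}$. Let $\zeta(x):=(x+1)^2/(x(x+2))$, which decreases for $x>0$. The square of their ratio is

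$$\prod_{j<k}\Big(\frac{(2j+3)(d+2j+1)}{(2j+2)(d+2j+2)}\Big)^2=\prod_{j<k}\frac{2j+3}{2j+1}\cdot\frac{d+2j}{d+2j+2}\cdot\frac{\zeta(d+2j)}{\zeta(1+2j)}\le\frac{(2k+1)d}{d+2k}.$$

The last expression is at most $\min\{d,2k+1\}$. ∎

We can now state the main theorem.

**Theorem 4.7** (Main result, formal version of Theorem 1.1). *For all $n>d\ge1$ and $T\ge1$:*

1. *The optimal risk satisfies*
$$\max\Big\{\frac1{\sqrt{\min\{d,2T+1\}}},\ 1-\frac{2T^2}d\Big\}\,\Phi_T\le R_T^*\le\Phi_T.$$
2. *If $n=d+1$, then $R_T^*=1/(T+1)$.*
3. *The basic model with the step sizes of Definition 5.4 has risk at most $6\cdot10^4\,T^6\,\Phi_T$.*

*The lower bounds hold for every polynomial estimator of degree at most $2T+1$ in $(X,y)$. In particular, they hold when the weights differ between loops.*

*Proof.* Parts 1 and 2 follow from Lemmas 4.4 and 4.6. Part 3 is Theorem 5.6. The final claim is Lemma 4.2. ∎

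**Corollary 4.8** (Number of examples).

1. *Let $0<q\le1/2$. If $R_T^*\le q^T$, then $n\ge(d+T)/(7q)$. Conversely, $n\ge(d+2T)/q$ implies $R_T^*\le q^T$. An absolute constant times this many examples suffices for the basic model.*
2. *For fixed $n$ and $d$, we have $R_T^*=\Theta(T^{-(n-d+1)/2})$ as $T\to\infty$.*
3. *If $d\to\infty$, $n/d\to a>1$ and $T/d\to b>0$, then both $R_T^*$ and the risk in Theorem 4.7(3) equal*
$$\exp\Big(-d\int_0^b\log\frac{a+2s}{1+2s}\,\mathrm ds+o(d)\Big).$$

*Proof.* Suppose $R_T^*\le q^T$, so that $\Lambda_T\ge q^{-T}$. Each factor in the definition of $\Lambda_T$ is at most $3n/(2d)$. Thus $\Lambda_T\le(1+3n/(2d))^T\le(5n/(2d))^T$, and $d\le5qn/2$.

Since $2j+3\le d+2j+2$, we also have $\Lambda_T\le\binom{T+n/2}T$. Apply (6) with $z=3q/2$, and use $-\log(1-z)\le2z$ for $0\le z\le3/4$. This gives $T\log(3/2)\le3qn/2$, so $T\le4qn$. Adding the two bounds gives $d+T\le7qn$.

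The converse follows from $\Phi_T\le\pi_T\le((d+2T)/n)^T$. For the basic model, note that $(6\cdot10^4T^6)^{1/T}$ is bounded.

Part 2 follows from $\pi_k^{-1}=\Theta(k^{(n-d-1)/2})$. Part 3 holds because $d^{-1}\log\pi_T$ is a Riemann sum, and all other factors in Theorem 4.7 are polynomial in $T$. ∎

**Comparison with Previous Works.** The loss bound $8Td^24^T/\sqrt n$ of [GSR+24a] needs exponentially many examples. Corollary 4.8 shows that linearly many give exponentially small loss, and that linearly many are needed.

The bound of [CLL+25] remains valid on each prompt. It does not yield exponential decay of the population risk at fixed $n$, because rare prompts eventually dominate the average.

For $T=o(\sqrt d)$, Theorem 4.7 gives $R_T^*=(1+o(1))/\sum_{k\le T}(n/d)^k$. In this range, the Marchenko–Pastur rate of [PS20, LP20] is thus optimal among all polynomial estimators of the same degree. In the regime of Corollary 4.8(3), that rate is too small by a factor exponential in $d$.

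## 5 ERROR CONVERGENCE OF THE BASIC MODEL

The model built in Lemma 4.1 can be very wide. We now show that the basic model nearly matches it. Chebyshev step sizes [You53] place the roots of $p$ according to the arcsine law of one interval. We use a mixture of arcsine laws on growing intervals. The growth of $p^2$ outside the typical spectrum is then offset by the probability of finding an eigenvalue there.

### 5.1 Eigenvalue Tail Analysis

**Definition 5.1** (Growing intervals). For $s\ge0$, let

$$c_s:=n+d-1+4s,\qquad w_s:=\sqrt{c_s^2-m^2},\qquad \Delta_s(\lambda):=\lambda^2-2c_s\lambda+m^2.$$

Let $\mathcal I_s:=[c_s-w_s,c_s+w_s]=\{\Delta_s\le0\}\subset(0,\infty)$. Define

$$g_s(\lambda):=\operatorname{arccosh}\max\{1,|\lambda-c_s|/w_s\},\qquad J(\lambda):=2\int_0^\infty g_s(\lambda)\,\mathrm ds.$$

Since $\Delta_s(\lambda)=\Delta_0(\lambda)-8s\lambda$, the intervals increase with $s$. Since $w_s^2=(2n-1+4s)(2d-1+4s)$, we have

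$$w_{s'}/w_s\le s'/s\qquad(0<s\le s'). \tag{7}$$

Outside $\mathcal I_s$, the derivative of $g_s$ in the direction away from $\mathcal I_s$ is $\Delta_s^{-1/2}$. So $J$ vanishes on $\mathcal I_0$, and on either side of $\mathcal I_0$ in $(0,\infty)$ it increases outward to infinity, with

$$|J'(\lambda)|=2\int_0^{\Delta_0/(8\lambda)}\frac{\mathrm ds}{\sqrt{\Delta_0-8s\lambda}}=\frac{\sqrt{\Delta_0(\lambda)}}{2\lambda}. \tag{8}$$

The function $J$ is a finite-size form of the known large deviation rates for extreme Wishart eigenvalues [MV09, KP10]. We need a tail bound with this exponent for all $n$ and $d$. We derive it by the smoothing argument behind Kato's inequality [Kat72].

Let $Y$ be an $(n-1)\times(d-1)$ standard Gaussian matrix. Let $D:=\det(\lambda I_{d-1}-Y^\top Y)$, with $D:=1$ if $d=1$. For $\epsilon\ge0$, define

$$f_\epsilon(\lambda):=\mathbb E\sqrt{D^2+\epsilon^2},\qquad \phi_\epsilon(\lambda):=\lambda^{m/2}e^{-\lambda/2}f_\epsilon(\lambda).$$

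Integrating out $d-1$ eigenvalues in Fact 3.6 shows that a uniformly chosen eigenvalue of $A$ has density proportional to $\lambda^{-1/2}\phi_0(\lambda)$.

**Lemma 5.2** (Differential inequality). *For $\epsilon,\lambda>0$, we have $(\lambda\partial_\lambda)^2\phi_\epsilon\ge\frac14\Delta_0\,\phi_\epsilon$.*

*Proof.* By the Cauchy–Binet formula, $D=\sum_{k=0}^{d-1}(-1)^k\lambda^{d-1-k}S_k$, where $S_k$ is the sum of the squared $k\times k$ minors of $Y$.

Let $\mathcal L:=\nabla_Y^2-Y\cdot\nabla_Y$ be the Ornstein–Uhlenbeck generator. A minor is affine in each entry, and each minor of order $k-1$ lies in $(n-k)(d-k)$ minors of order $k$. Hence $\mathcal LS_0=0$ and, for $k\ge1$,

$$\tfrac12\mathcal LS_k=(n-k)(d-k)S_{k-1}-kS_k.$$

Let $\mathcal M:=\lambda\partial_\lambda^2+(m+1-\lambda)\partial_\lambda$. Direct differentiation gives

$$(\mathcal M+d-1)\lambda^{d-1-k}=(n-k-1)(d-k-1)\lambda^{d-2-k}+k\lambda^{d-1-k}.$$

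These terms cancel in the alternating sum, so $(\mathcal M+\frac12\mathcal L)D=-(d-1)D$. For $\chi(x):=\sqrt{x^2+\epsilon^2}$, we obtain

$$(\mathcal M+\tfrac12\mathcal L)\chi(D)=-(d-1)D\chi'(D)+\chi''(D)\big(\lambda(\partial_\lambda D)^2+\tfrac12\|\nabla_YD\|_F^2\big)\ge-(d-1)\chi(D),$$

where the first step is the chain rule, and the second uses $\chi''\ge0$ and $x\chi'(x)\le\chi(x)$.

The $\mathcal L$ term has mean zero by Gaussian integration by parts. Thus $\mathcal Mf_\epsilon\ge-(d-1)f_\epsilon$. Finally,

$$(\lambda\partial_\lambda)^2\phi_\epsilon=\lambda^{m/2}e^{-\lambda/2}\Big(\lambda\mathcal Mf_\epsilon+\frac{(m-\lambda)^2-2\lambda}{4}f_\epsilon\Big),$$

and $(m-\lambda)^2-2\lambda-4(d-1)\lambda=\Delta_0(\lambda)$. ∎

**Lemma 5.3** (Tail bound). *A uniformly chosen eigenvalue $\lambda$ of $A$ satisfies $\Pr[J(\lambda)>t]\le e^{-t}$ for all $t\ge0$.*

*Proof.* Use the variable $\tau=\log\lambda$ to the right of $\mathcal I_0$, and $\tau=-\log\lambda$ to its left. On either side, (8) shows that $\beta:=\mathrm dJ/\mathrm d\tau=\frac12\sqrt{\Delta_0}$ is nonnegative and increasing in $\tau$.

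Fix $\epsilon>0$ and put $\psi:=\partial_\tau\phi_\epsilon+\beta\phi_\epsilon$. Lemma 5.2 gives

$$\partial_\tau\psi\ge\beta^2\phi_\epsilon+\beta\,\partial_\tau\phi_\epsilon=\beta\psi.$$

If $\psi$ were positive somewhere, it would be nondecreasing from there on. But $\psi\to0$ as $\tau\to\infty$, because $m\ge1$ and $f_\epsilon,|f_\epsilon'|$ are bounded by polynomials in $\lambda$. Hence $\psi\le0$, which says that $e^J\phi_\epsilon$ is nonincreasing in $\tau$. Letting $\epsilon\to0$ gives the same for $e^J\phi_0$.

By (8), each side contributes a constant multiple of $\phi_0\cdot(\Delta_0/\lambda)^{-1/2}$ to the density of $J(\lambda)$ on $(0,\infty)$. The function $\Delta_0/\lambda=\lambda+m^2/\lambda-2c_0$ is convex and vanishes at both ends of $\mathcal I_0$, so it increases outward. The density of $J(\lambda)$ therefore has the form $e^{-x}\gamma(x)$ with $\gamma$ nonincreasing. It follows that

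$$\Pr[J>t]=e^{-t}\int_0^\infty e^{-x}\gamma(x+t)\,\mathrm dx\le e^{-t}\Pr[J>0].\qquad∎$$

### 5.2 Main Result

Let $\omega_s$ be the arcsine law on $\mathcal I_s$, with density $(\pi\sqrt{-\Delta_s})^{-1}$. We use the classical formula

$$\int\log|\lambda-x|\,\mathrm d\omega_s(x)=\log(w_s/2)+g_s(\lambda)\qquad(\lambda\in\mathbb R). \tag{9}$$

This formula and the device of placing roots at quantiles are standard in potential theory [ST97].

**Definition 5.4** (Step sizes). Let $\nu:=\int_0^T\omega_s\,\mathrm ds$, an atomless measure of mass $T$ with support $\mathcal I_T$. Let $x_0<\dots<x_T$ divide $\mathcal I_T$ into $T$ cells $[x_{t-1},x_t]$, each of mass one. Set $\eta^{(t-1)}:=1/x_t$ for $t=1,\dots,T$.

These step sizes are positive and depend only on $n$, $d$ and $T$.

**Lemma 5.5** (Residual polynomial). *Let $p(\lambda):=\prod_{t=1}^T(1-\lambda/x_t)$. For every $\lambda>0$,*

$$p(\lambda)^2\le3600\,T^4\,\pi_T\,\exp\big(\min\{J(\lambda),\ J(\lambda)/2+3T\}\big).$$

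*Proof.* **Step 1: discretization.** We claim that

$$\sum_{t=1}^T\log|\lambda-x_t|\le\int\log|\lambda-x|\,\mathrm d\nu(x)+\log(60T^2). \tag{10}$$

If $\lambda\ge x_T$, the $t$-th term is at most the integral over cell $t$, and the claim follows.

Suppose that $\lambda$ lies in cell $i$. For $t<i$, the $t$-th term is at most the integral over cell $t$. For $i\le t<T$, it is at most the integral over cell $t+1$. What remains to be bounded is

$$\int_{\text{cell }i}\log\frac{|\lambda-x_T|}{|\lambda-x|}\,\mathrm d\nu(x). \tag{11}$$

An interval of length $2\epsilon\le2w_s$ has the largest $\omega_s$-mass when it lies at an end of $\mathcal I_s$. That mass is $\frac2\pi\arcsin\sqrt{\epsilon/w_s}\le\sqrt{\epsilon/w_s}$, and the last bound is trivial for larger $\epsilon$. By (7),

$$\nu([\lambda-\epsilon,\lambda+\epsilon])\le\int_0^T\sqrt{\frac{\epsilon T}{w_Ts}}\,\mathrm ds=\sqrt{\epsilon/\delta},\qquad\delta:=\frac{w_T}{4T^2}.$$

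So the integral of $\log(\delta/|\lambda-x|)$ over cell $i$ is at most $\int_0^\infty e^{-u/2}\,\mathrm du=2$. Since $|\lambda-x_T|\le2w_T=8T^2\delta$, the quantity (11) is at most $\log(8e^2T^2)\le\log(60T^2)$.

If $\lambda<x_0$, use the same pairing with $i=1$. Then (11) is at most its value at $\lambda=x_0$. This proves (10).

We also have $\sum_t\log x_t\ge\int\log x\,\mathrm d\nu$. Together with (9) and (10), this gives

$$p(\lambda)^2\le3600\,T^4\exp\Big(-2\int_0^Tg_s(0)\,\mathrm ds\Big)\exp\Big(2\int_0^Tg_s(\lambda)\,\mathrm ds\Big). \tag{12}$$

**Step 2: the value at zero.** The function $-2g_s(0)=\log\frac{2d-1+4s}{2n-1+4s}$ is concave in $s$. Its integral over $[j,j+1]$ is at most its value at the midpoint, which is

$$\log\frac{2d+1+4j}{2n+1+4j}\le\log\frac{d+1+2j}{n+2j}.$$

So the first exponential in (12) is at most $\pi_T$.

**Step 3: the value at $\lambda$.** Since $g_s\ge0$, we have $2\int_0^Tg_s\,\mathrm ds\le J$.

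Outside $\mathcal I_{s+T}$, the outward derivative of $g_s-g_{s+T}$ is $\Delta_s^{-1/2}-\Delta_{s+T}^{-1/2}\le0$. Hence, for all $\lambda>0$,

$$g_s(\lambda)-g_{s+T}(\lambda)\le\max_{\mathcal I_{s+T}}g_s\le\log\frac{4w_{s+T}}{w_s}\le\log\frac{4(s+T)}s,$$

where the second step uses $\operatorname{arccosh}x\le\log(2x)$ and $c_s\in\mathcal I_{s+T}$, and the third uses (7). The right side integrates over $[0,T]$ to $T\log16\le3T$. Therefore

$$2\int_0^Tg_s\,\mathrm ds\le\int_0^{2T}g_s\,\mathrm ds+3T\le J/2+3T.\qquad∎$$

**Theorem 5.6.** *With the step sizes of Definition 5.4, the basic model has risk at most $3\cdot10^4\,T^5\pi_T\le6\cdot10^4\,T^6\Phi_T$.*

*Proof.* We have

$$\mathbb E\,p(\lambda)^2\le3600\,T^4\pi_T\,\mathbb E\,e^{\min\{J,\,J/2+3T\}}\le3600\,T^4\pi_T\int_0^\infty e^{\min\{t,\,t/2+3T\}-t}\,\mathrm dt=3600\,T^4(6T+2)\pi_T,$$

where the first step is Lemma 5.5, and the second holds because Lemma 5.3 shows that $J$ is stochastically dominated by a standard exponential variable. The theorem follows from (1) and $\pi_T\le(T+1)\Phi_T$. ∎

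## 6 EXTENSIONS

We now show that the need for more examples survives a change of error measure, of step size rule, or of mask.

**Proposition 6.1** (Generation error). *Every polynomial estimator of degree at most $2T+1$ satisfies*

$$\mathbb E(\widehat\theta^\top\theta^*-1)^2\ge\binom{T+n/2}{T}^{-1}.$$

*Proof.* For a unit vector $v$, let $\varphi_v(X):=1-v^\top\widehat\theta(X,Xv)$. Lemma 4.5 gives

$$\mathbb E_X[K_v\varphi_v]=1-v^\top\,\mathbb E_X\widehat\theta\big(X(I_d-vv^\top),0\big).$$

The last term is odd in $v$, so it averages to zero over $v=\theta^*$. Since $\mathbb E K_v^2=\binom{T+n/2}T$, Cauchy–Schwarz gives the claim. ∎

The next result covers the step size $1/\lambda_{\max}(A)$ used in [CLL+25].

**Proposition 6.2** (Prompt-dependent step sizes). *Let $d\ge2$, and allow all weights and step sizes in Definition 3.2 to be measurable functions of $\lambda_{\max}(A)$. Then the risk is at least $e^{-2n}\binom{T+n/2}{T}^{-2}$.*

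*Proof.* Inequality (2) holds for each fixed $X$. We still have $N=FX$, where the coefficients of $F$ now depend on $\lambda_{\max}(A)$.

Order the eigenvalues as $\lambda_1<\dots<\lambda_d$, and let $u,v$ be the left and right singular vectors for $\lambda_1$. Then $\|I_d-FX\|_F\ge|1-\sqrt{\lambda_1}\,v^\top Fu|$. Condition on the whole singular value decomposition except $\lambda_1$ and the sign of $u$. The expression inside the absolute value is a polynomial in $\pm\sqrt{\lambda_1}$, with degree at most $2T+1$ and constant term one. Averaging over the sign shows that the conditional risk is at least $\frac1d\mathbb E\,p(\lambda_1)^2$, for some $p$ with $\deg p\le T$ and $p(0)=1$.

Put $a:=(m+1)/2\le n/2$. By Fact 3.6, the conditional density of $\lambda_1$ on $(0,\lambda_2)$ is proportional to

$$x^{a-1}e^{-x/2}\prod_{j\ge2}(1-x/\lambda_j).$$

This function has integral at most $\lambda_2^a/a$. On $(0,\lambda_2/2)$, it is at least $2^{1-d}e^{-\lambda_2/4}x^{a-1}$.

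The Müntz distance formula [BE95, Section 4.2] states that the minimum of $\int_0^1p(x)^2ax^{a-1}\,\mathrm dx$ over such $p$ is $\binom{T+a}T^{-2}$. Rescaling to $(0,\lambda_2/2)$ shows that the conditional risk is at least

$$d^{-1}\,2^{1-d-a}\,e^{-\lambda_2/4}\binom{T+a}T^{-2}.$$

We have $\mathbb E\lambda_2\le\mathbb E\operatorname{tr}A/(d-1)\le2n$, so Jensen's inequality gives $\mathbb Ee^{-\lambda_2/4}\ge e^{-n/2}$. The claim follows from $d^{-1}\ge e^{-n/2}$ and $d+a-1\le n$. ∎

In both propositions, a mean squared error of at most $e^{-cT}$ forces $n\ge c'T$, where $c'>0$ depends only on $c>0$. This follows from (6) with $z=e^{-c/4}$.

**Proposition 6.3** (Arbitrary masks). *Fix $\alpha$. Consider $L$ layers of linear attention with any fixed mask, any width and number of heads, and separate weights in each layer. The risk is at least $3^{-Ln/2}$.*

*Proof.* Each layer is a cubic map, so the estimator has degree at most $3^L=2T+1$, where $T:=(3^L-1)/2$. By Lemmas 4.2 and 4.6, the risk is at least $1/\Lambda_T\ge\binom{T+n/2}T^{-1}$. Since $n\ge2$, Bernoulli's inequality gives $1+n/(2j)\le(1+1/j)^{n/2}$. Hence $\binom{T+n/2}T\le(T+1)^{n/2}\le3^{Ln/2}$. ∎

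A risk of $\exp(-2^L)$, the rate associated with Newton's iteration, therefore requires $n\ge2^L/L$. At that speed, an exponential number of examples is necessary.

## 7 CONCLUSION

For the looped Transformer of [CLL+25], exponentially small population risk needs a number of examples linear in both the dimension and the number of loops. The optimal risk is given by $\Phi_T$ up to a factor $\sqrt{\min\{d,2T+1\}}$. Once the step sizes are tuned, extra width, extra heads and untied weights improve on the original attention weights by at most a factor polynomial in $T$.

Some questions remain. We have not found the exact value of $R_T^*$ for all parameters. We have not optimized the factor $T^6$, which matters when $n-d$ is bounded. Our lower bounds concern mean squared error for linear attention, and they do not address median error, softmax attention or normalization layers.
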